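# Unimodality Thresholds in Density-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional data, the number of DBSCAN clusters has been observed to be nearly unimodal in the radius, and its mode has been proposed as a choice of radius. We determine when this rule is correct for Gaussian data. Given $N$ samples from a Gaussian of any dimension and any covariance, DBSCAN never returns two clusters, at any radius, when $N/\sqrt{\log N}\ll MinPts\le N/2$. The lower limit is sharp. As a result, on separated mixtures the cluster count is exactly unimodal and its maximum is the number of components. When the effective dimension is much larger than $\log N$, the threshold drops to $N^{2/3+o(1)}$, and we find the sharp separation that the rule needs. In that regime we also compute the whole curve, on a logarithmic scale, for every constant $MinPts=m$. It is unimodal, but its peak consists of $N^{2m/(3m-1)+o(1)}$ spurious clusters.

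## 1 Introduction

DBSCAN [8] is one of the standard tools for clustering noisy data. Its output is governed by a radius $\varepsilon$ and an integer $MinPts$. The radius is the harder of the two to set, especially in high dimension, where distances concentrate in a narrow range.

Nir, Tenenbaum and Shamir [18] proposed a simple rule. They found that the number of clusters $k(\varepsilon)$ is nearly unimodal on embeddings of images, text and audio, and they take the radius that maximizes it. On their labeled datasets the maximum was close to the number of classes. Their theory concerns uniform data, which has no classes. It leaves open whether unimodality holds for clustered data in high dimension, and whether the mode then reveals the clusters.

The rule is fragile in one respect. It maximizes over all radii, so it fails if a true cluster splits at even one of them. In high dimension, what prevents this is that points of unusually small norm become core points first and are close to many other points. Whether this effect suffices depends on $MinPts$, through sharp thresholds.

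The contributions of this study are:

- **A dimension-free threshold.** No Gaussian sample splits at any radius when $MinPts\gg N/\sqrt{\log N}$, and some Gaussian sample does when $MinPts\ll N/\sqrt{\log N}$ (Theorems 1 and 2).
- **The high-dimensional picture.** For flat spectra the threshold is $N^{2/3+o(1)}$. We find the height of the spurious peak below it, and a unimodal limit curve for every constant $MinPts$ (Theorem 3).
- **Guarantees for radius selection.** Above the thresholds, $k(\varepsilon)$ is exactly unimodal on separated mixtures, and its mode identifies the components. For flat spectra the separation constant is sharp (Theorems 4 and 5).

## 2 Related work

The closest work is [18]. It computes $\mathbb E\,k(\varepsilon)$ for uniform points on an interval with $MinPts=2$. For uniform points in a cube with $MinPts=\rho N$, it gives a window of radii outside which $k$ is 0 or 1.

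**Cluster trees:** Varying $\varepsilon$ produces the hierarchy used by HDBSCAN [2]. Consistency and rates for such hierarchies appear in [3, 11, 21]. The sample sizes there are exponential in the ambient or intrinsic dimension. Spurious branches are removed by pruning [3, 13], whereas the rule of [18] needs the unpruned tree to have none. Maier, Hein and von Luxburg [15] study how many neighbors are needed to identify clusters at one density level. We know of no earlier guarantee that holds at all radii and is uniform in the dimension.

**Spurious modes:** Mammen [16] and Geshkovski, Rigollet and Sun [9] count the modes of one-dimensional kernel estimators as the bandwidth varies. Modes of nearest-neighbor estimators are studied in [4]. The parent relation below is the hill-climbing idea of Koontz, Narendra and Fukunaga [12].

**High-dimensional data:** The tendency of central points to be near neighbors of many others is known as hubness [17, 20]. The separation assumed in Theorem 4 is the classical one from distance-based learning of mixtures [1, 5]. It makes *some* radius correct. Our point is that maximizing $k$ finds such a radius.

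## 3 Preliminaries

Write $m=MinPts\ge2$, $\rho=m/N$ and $L=\log N$. The dimension $D$, the covariance $\Sigma\neq0$ and $m$ may all depend on $N$. "W.h.p." means with probability tending to 1 as $N\to\infty$. Inequalities are asserted for large $N$, and $y_+=\max(y,0)$.

**Definition 1 (Clusters).** A sample point is *core* at radius $\varepsilon$ if its closed $\varepsilon$-ball contains at least $m$ sample points, itself included. Two points are *adjacent* if their distance is at most $\varepsilon$. A *cluster* is a connected component of the graph on the core points. We let $k(\varepsilon)$ be the number of clusters and $k^*=\max_\varepsilon k(\varepsilon)$.

Border points do not affect the count, so we ignore them.

**Definition 2 (Parents and seeds).** Let $\hat r(x)$ be the least $\varepsilon^2$ at which the sample point $x$ is core. A sample point $y$ is a *parent* of $x$ if $\hat r(y)<\hat r(x)$ and $|x-y|^2\le\hat r(x)$. A *seed* is a sample point with no parent.

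In any cluster, a point minimizing $\hat r$ is a seed. Therefore

$$k^*=1\quad\text{if }|x-y|^2\le\hat r(x)\text{ for all seeds }x,y.\tag{1}$$

Let $\gamma$ be a centered Gaussian measure with independent coordinates, and let $\Phi$ be the standard normal distribution function. A set is *shrinkable* if it is closed under every change of coordinates' values that does not increase any $|y_j|$. We use four classical facts.

- **Prékopa [19].** Marginals of log-concave functions are log-concave. For convex $A,B$ and $\theta\in[0,1]$, $\gamma((1-\theta)A+\theta B)\ge\gamma(A)^{1-\theta}\gamma(B)^\theta$.
- **Ehrhard [7].** For convex $A,B$, $\Phi^{-1}(\gamma((1-\theta)A+\theta B))\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B))$.
- **Harris [10].** For shrinkable $A,B$, $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$.
- **Laurent–Massart [14].** Let $Q=\sum_j c_j(g_j^2-1)$, with $c_j\ge0$ and independent standard normal $g_j$. Each of the events $Q\ge2\|c\|_2\sqrt u+2\|c\|_\infty u$ and $Q\le-2\|c\|_2\sqrt u$ has probability at most $e^{-u}$.

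## 4 The Unimodality Property

This section treats $N$ independent samples from a single Gaussian $\gamma=\mathcal N(0,\Sigma)$, for which the correct value of $k^*$ is 1. Theorems 1 and 2 give the threshold over all covariances. Theorem 3 describes the high-dimensional case in detail.

By rotating and scaling, we may take $\Sigma=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ with $\sum_j\lambda_j^2=1$. Throughout, $Y\sim\gamma$ and $s(x)^2=\sum_j\lambda_jx_j^2$, which is the variance of $\langle x,Y\rangle$. We write $x_A$ for $x$ with the coordinates outside $A$ set to zero.

### 4.1 Arbitrary Covariance

**Theorem 1.** *Suppose that $m\le N/2$ and $m\sqrt{\log N}/N\to\infty$. Then for every sequence of dimensions and covariances, w.h.p. $k^*=1$.*

We verify (1). For most points, a convex combination of two sets supplies many candidate parents. The remaining points are those that become core first. Among them, only the leading coordinate can obstruct adjacency, and the hypothesis $\rho^2L\to\infty$ controls it.

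For fixed $N$, the value of $k^*$ depends only on the order of the pairwise distances, which almost surely has no ties. Its law is thus continuous in $\Sigma$, and we may assume that $D>L$ and that all $\lambda_j>0$. Put $\ell=\log L$ and $\eta=N^{-1/3}$.

**The population core radius.** Let $p(x,t)=\Pr[|x-Y|^2\le t]$, and define $r(x)$ by $p(x,r(x))=\rho$. Put $r_0=r(0)$.

**Lemma 1.**

(a) *The function $r$ is convex and depends only on the squares $x_j^2$. Moreover $\partial r/\partial(x_1^2)\ge\rho^2/9$, and $\partial r/\partial(x_j^2)\ge\rho/3$ for $j\ge2$.*

(b) *If $s(x')\le L$, then $\big|r(x)-r(x')-|x|^2+|x'|^2\big|\le\ell\,s(x-x')+L^{-5}$ for every $x$.*

(c) *W.h.p. $|\hat r(x)-r(x)|\le\eta$ for every sample point with $s(x)\le L$.*

*Proof.* (a) By Prékopa, $p$ is jointly log-concave, so $r$ is convex. At $t=r(x)$ let $\beta=\partial_t\log p$. Then $p(x,t-h)\le\rho e^{-\beta h}$ for $h\ge0$.

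The variable $(x_j-Y_j)^2/\lambda_j$ is chi-squared with $1+2n$ degrees of freedom, where $n$ is Poisson with mean $x_j^2/(2\lambda_j)$. Differentiating in this mean gives

$$-\frac{\partial p}{\partial(x_j^2)}=\frac{p(x,t)-\mathbb E\,p(x,t-\lambda_j\chi_2^2)}{2\lambda_j}\ge\frac{\rho\beta}{1+2\beta\lambda_j}.$$

Hence $\partial r/\partial(x_j^2)\ge1/(1+2\beta\lambda_j)$.

Next, $|x-Y|^2$ lies in $(t-1/\beta,t]$ with probability at least $\rho/2$. Conditionally on all coordinates but the first, an interval of length $h$ has probability at most $\sqrt{h/\lambda_1}$. Conditionally on all but the first two, it corresponds to an annulus of area at most $\pi h$, so it has probability at most $h/(2\lambda_2)$. Thus $\beta\lambda_1\le4/\rho^2$ and $\beta\lambda_2\le1/\rho$.

(b), (c) By log-concavity, the $\alpha$-quantile of $|x-Y|^2$ is convex and increasing in $\log\alpha$. The variance of $|x-Y|^2$ is $2+4s(x)^2$, so its $0.6$- and $0.9$-quantiles differ by $O(1+s(x))$. For $\alpha\le0.6$, the quantile is therefore $O(1+s(x))$-Lipschitz in $\log\alpha$.

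Now $r(x)-|x|^2$ is the $\rho$-quantile of $|Y|^2-2\langle x,Y\rangle$. Also $2|\langle x-x',Y\rangle|\le\ell s(x-x')$ except with probability $e^{-\ell^2/8}$. The Lipschitz bound at $x'$ gives (b).

By Hoeffding's inequality, w.h.p. every $\hat r(x)$ lies between the quantiles of orders $\rho\pm N^{-0.4}$. This gives (c). ∎

**Heads and depth.** Set

$$J=\lceil\ell^8\rceil,\qquad T=\{j:j>J\},\qquad\sigma^2=J\lambda_J^2+\sum_{j\in T}\lambda_j^2\le1,$$

$$\Lambda=\ell^{10},\qquad W=\ell^3\sigma+L^{-7/6},\qquad\mathcal E=2\ell^2\sigma+L^{-3}=o(W).$$

Call $x$ *regular* if $\sum_{j\le L}x_j^2/\lambda_j\le9L$ and $s(x_{>L})\le3\sigma$. Since $\lambda_j\le\sigma/\sqrt L$ for $j>L$, Laurent–Massart shows that $Y$ is regular with probability at least $1-2N^{-2}$. Regular points have $s(x)\le4\sqrt L$.

The *spikes* of $x$ are the indices in

$$I(x)=\{j:J<j\le L,\ |x_j|>\ell\sqrt{\lambda_j}\}.$$

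Its *head* is $H(x)=\{1,\dots,J\}\cup I(x)$, and $R(x)$ is the set of remaining indices.

Take a regular $x$, set its first $J$ coordinates to zero, and reduce each spike to $\ell\sqrt{\lambda_j}$. This does not increase $r$, and the result has $s\le2\ell\sigma$. Comparing it with the origin by Lemma 1(b) gives

$$r(x)\ge r_0+|x_{R(x)}|^2+\ell^2\sum_{j\in I(x)}\lambda_j-\mathcal E.\tag{2}$$

Let $U$ be the set of regular $y$ that have no spikes and satisfy $|y_j|\le L^{-6}$ for $j\le J$. It is convex and shrinkable, and $\gamma(U)\ge L^{-7J}/2\ge e^{-\Lambda}$. On $U$, Lemma 1(b) gives $r(y)\le r_0+|y_T|^2+\mathcal E$. Writing $F(t)=\Pr[r(Y)\le t]$, we get from Harris

$$F(r_0+u+\mathcal E)\ge e^{-\Lambda}\Pr[|Y_T|^2\le u]\qquad\text{for all }u.\tag{3}$$

Define $t_0$ by $F(t_0)=1/N$. Put

$$\tau(x)=r(x)-t_0,\qquad\Delta=2r_0-t_0,\qquad G_0=U\cap\{|y_T|^2\le r_0-W\}.$$

We call $\Delta$ the *depth*.

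**Lemma 2.** *We have $\Pr[|Y_T|^2\le r_0-W]\ge e^{-\ell^7}$ and $\gamma(G_0)\ge e^{-2\Lambda}$. On $G_0$ we have $r\le2r_0$. Moreover $\Delta\ge W/2$, and for $0\le\theta\le1$,*

$$F(t_0+\theta\Delta)\ge N^{-1+\theta/2},\qquad F(t_0-\theta\Delta)\le N^{-1-\theta/2}.\tag{4}$$

*Proof.* Each of the following two events has probability less than $\rho/2$:

$$\sum_{j\le J}Y_j^2\le\max(\rho^2\lambda_1/4,\ J\lambda_J/2),\qquad|Y_T|^2\le\sum_T\lambda_j-\ell\sigma.$$

Hence $r_0\ge\rho^2\lambda_1/8+J\lambda_J/4+\sum_T\lambda_j-\ell\sigma$.

Let $\alpha=3\ell^3/\sigma$, so that $\alpha\lambda_J\le3/\ell$. Let $\tilde Y_T$ be Gaussian with variances $\lambda_j(1-\alpha\lambda_j)$. By Chebyshev, with probability at least $1/2$,

$$|\tilde Y_T|^2\le\sum_T\lambda_j-\alpha\sum_T\lambda_j^2+2\sigma\le r_0-\frac{\rho^2\lambda_1}8-\alpha\sigma^2+(\ell+2)\sigma\le r_0-W.$$

The middle step uses $J\lambda_J/4\ge\alpha J\lambda_J^2$. The last step uses $1\le J\lambda_1^2+\sigma^2$, which forces $\sigma\ge1/2$ or $\rho^2\lambda_1/8\ge L^{-7/6}$.

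The likelihood ratio of $\tilde Y_T$ with respect to $Y_T$ has second moment $\prod_T(1-\alpha^2\lambda_j^2)^{-1/2}\le e^{9\ell^6}$. Cauchy–Schwarz gives the first claim, and Harris gives the second.

On $G_0$ we have $r\le2r_0-W/2$. Since $\gamma(G_0)\ge N^{-1/2}$, it follows that $\Delta\ge W/2$ and $F(t_0+\Delta)\ge N^{-1/2}$. Now (4) follows from the log-concavity of $F$. ∎

**Good points.** The *type* of a regular $y$ records the set $I(y)$, the integers $\lfloor L^6y_j\rfloor$ for $j\le J$, and the integers $\lfloor y_j/\sqrt{\lambda_j}\rfloor$ for $j\in I(y)$. Let $S_0(x)$ be the convex set of regular $y$ that have the type of $x$ and satisfy $r(y)\le r(x)$.

**Lemma 3.** *W.h.p. every sample point $x$ is* good, *meaning that it is regular and*

$$|x_{>L}|^2\ge\operatorname{tr}\Sigma-4\sqrt L,\tag{5}$$

$$\gamma(S_0(x))\ge e^{-\Lambda}L^{-3|I(x)|}/N,\tag{6}$$

$$\tfrac19\rho^2x_1^2+\tfrac13\rho\,|x_{H(x)\setminus\{1\}}|^2\le\tau(x)+\Lambda\Delta/L.\tag{7}$$

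*Proof.* Inequality (5) follows from Laurent–Massart and $\sum_{j\le L}\lambda_j\le\sqrt L$.

There are at most $L^{7J+2i}$ types with $i$ spikes. Within one such type, the points violating (6) have measure at most $e^{-\Lambda}L^{-3i}/N$. The total over all types is $o(1/N)$.

By Lemma 1(a), inequality (7) holds whenever $r(x_{R(x)})>t$, where $t=t_0-\Lambda\Delta/L$. Fix a spike set $I$, with head $H$ and remainder $R$. Let $B$ be the event that $r(Y_R)\le t$ and $s(Y_R)\le L$. If $B$ holds and $|Y_j|\le L^{-6}$ for all $j\in H$, then $r(Y)\le t+L^{-4}$ by Lemma 1(b). By independence and (4),

$$\Pr[B]\le L^{7(J+|I|)}F(t+L^{-4})\le L^{7(J+|I|)}e^{-\Lambda/4}/N.$$

Also $\Pr[I(Y)=I,\ B]\le e^{-|I|\ell^2/2}\Pr[B]$. The sum over $I$ is at most

$$(1+L^7e^{-\ell^2/2})^L\,L^{7J}e^{-\Lambda/4}/N=o(1/N).\qquad∎$$

Call a sample point a *top point* if $\tau(x)<\Lambda^3\Delta/L$.

**Lemma 4.** *W.h.p. every sample point that is not a top point has a parent.*

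*Proof.* Let $x$ be good, with $\tau=\tau(x)\ge\Lambda^3\Delta/L$. Abbreviate $I=I(x)$, $H=H(x)$ and $R=R(x)$.

Suppose first that $|x_H|^2>L^{2/3}$. By (5) and Lemma 1(b), $r(x)\ge r_0+\operatorname{tr}\Sigma+L^{2/3}/2$. Every regular $y$ with $|y|^2\le\operatorname{tr}\Sigma+\sqrt L$ has $r(y)\le r_0+\operatorname{tr}\Sigma+L^{2/3}/4$. The expected number of sample points of larger norm is at most $2N/L=o(m)$, so w.h.p. there are fewer than $m-1$ of them. One of the $m-1$ nearest neighbors of $x$ is then a parent.

Now let $|x_H|^2\le L^{2/3}$. We show that the points $y$ with

$$\max\{r(y),\ |x-y|^2\}\le r(x)-3\eta\tag{8}$$

have measure at least $L^2/N$. Conditioning on each sample point and taking a union bound then proves the lemma, by Lemma 1(c). Put

$$W'=\max(W,\Delta-\tau-\mathcal E),\qquad\tau'=\min(\tau,\Delta).$$

*A set near $x$.* Intersect $S_0(x)$ with $\{|y_R|^2\le r_0-W\}$. For fixed $y_H$ both sets are shrinkable in $y_R$, so by Lemma 2 this costs at most a factor $e^{-\ell^7}$. Next, translate each spike coordinate by $4\sqrt{\lambda_j}$ toward zero. The type fixes the signs of the spikes, so this is a single translation. It multiplies the density by at least $e^{4\ell-8}\ge L^3$ per spike.

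By (6), the resulting convex set $S$ has $\gamma(S)\ge e^{-2\Lambda}/N$. On $S$,

$$r(y)\le r(x),\qquad|y_H-x_H|\le\sqrt JL^{-6}+5\Big(\sum_I\lambda_j\Big)^{1/2},\qquad|y_R|^2\le r_0-W'.$$

The last bound uses (2) for points of $S_0(x)$.

*A set of larger measure.* Let $G=G_0\cap\{r\le t_0+\tau'/2\}$. By Harris and (4), $\gamma(G)\ge e^{-2\Lambda}N^{-1+\tau'/(4\Delta)}$. On $G$, using (2) again,

$$r(y)\le r(x)-\tau/2,\qquad|y_H-x_H|\le\sqrt JL^{-6}+2|x_H|,\qquad|y_R|^2\le r_0-W'.$$

*Their combination.* Let $M=(1-\theta)S+\theta G$, where $\theta=\min\{1/2,\ \sqrt{W'}/(4|x_H|)\}$. Note that $\theta\ge L^{-11/12}/4$. By convexity, $r\le r(x)-\theta\tau/2\le r(x)-3\eta$ on $M$.

The set $M$ is symmetric under $y_R\mapsto-y_R$, so $\langle x_R,y_R\rangle\ge0$ on at least half of its measure. There, by (2),

$$|x-y|^2\le3JL^{-12}+75\sum_I\lambda_j+\tfrac34W'+|x_R|^2+r_0-W'\le r(x)-W'/5.$$

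So (8) holds on that half. By Prékopa,

$$\gamma(M)\ge N^{-1}e^{-2\Lambda+g/4},\qquad g=\theta\tau'L/\Delta.$$

It remains to see that $g/\Lambda\to\infty$.

- If $\theta=1/2$, then $g\ge\Lambda^3/2$.
- If $\tau>\Delta/2$, then $g\ge\theta L/2\ge L^{1/12}/8$.
- Otherwise $W'\ge\Delta/4$, and $|x_H|^2\le L\tau$ by (7). Hence $g\ge\frac18\sqrt{\tau L/\Delta}\ge\Lambda^{3/2}/8$. ∎

**Top points.** By (7) and (2), good top points satisfy, uniformly,

$$x_1^2\le\Lambda^3\Delta,\qquad|x_{H(x)\setminus\{1\}}|^2=o(\Delta),\qquad|x_T|^2\le r(x)-r_0+o(\Delta)\le r_0-\Delta+o(\Delta).\tag{9}$$

**Lemma 5.** *W.h.p. any two top points with $|x_1-y_1|\le\sqrt\Delta/2$ satisfy $|x-y|^2\le\hat r(x)$.*

*Proof.* By (9),

$$|x-y|^2\le(x_1-y_1)^2+r(x)-\Delta-2\langle x_T,y_T\rangle+o(\Delta).$$

It therefore suffices to show that w.h.p. $\langle x_T,y_T\rangle\ge-\Delta/4$ for all pairs of top points. Define

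$$f(z)=-\Phi^{-1}\big(\Pr[|Y_T|^2\le r_0-z\Delta]\big)\big/\sqrt{2L}.$$

This function is increasing, and it is convex by Ehrhard. The probability inside it is at most $N^{-f(z)_+^2}$. Lemma 2 gives $f(0)\le o(1)$, and (3) gives $f(1+\mathcal E/\Delta)\ge1-o(1)$. By convexity, the solution of $f(z_0)=1$ satisfies $0<z_0\le1+o(1)$, and $f$ has a supporting line at $z_0$ of slope $\nu\ge1-o(1)$.

Let $\delta=10^{-3}$. By (9), top points have $|x_T|^2\le r_0-(z_0-\delta)\Delta$. Let $Y,Y'$ be independent. Then $V_\pm=(Y_T\pm Y'_T)/\sqrt2$ are independent copies of $Y_T$. Suppose that $Y$ and $Y'$ both obey this norm bound and that $-\langle Y_T,Y_T'\rangle/\Delta\in[z,z+\delta]$, where $z\ge1/4$. Then

$$|V_+|^2\le r_0-(z_0+z-\delta)\Delta,\qquad|V_-|^2\le r_0-(z_0-z-2\delta)\Delta.$$

Put $v=\nu(z-\delta)\ge0.24$. The probability of this event is at most

$$N^{-(1+v)^2-(1-1.02v)_+^2}\le N^{-2.1}.$$

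The condition on $V_+$ alone gives the same bound for the whole range $-\langle Y_T,Y'_T\rangle\ge\Delta$. A union bound over boundedly many $z$ and at most $N^2$ pairs completes the proof. ∎

**Lemma 6.** *W.h.p. every top point with $|x_1|\ge\sqrt\Delta/5$ has a parent.*

*Proof.* By symmetry consider $x_1>0$. Let $h=\sqrt\Delta/20$ and $\omega=\min(\rho^2L,\ell)\to\infty$. By (9), it suffices to treat the slabs $C_i=\{ih\le y_1\le(i+1)h\}$ for $4\le i\le20\Lambda^{3/2}$. Put

$$\theta_i=\frac{\omega i}{10800\,L},\qquad q_i=N^{-\theta_i/4}.$$

Then $\sum_iq_i\to0$. So w.h.p. all slabs of measure at most $q_i/N$ are empty.

For every other slab, choose $t_i$ so that $S_i=C_i\cap\{r\le t_i\}$ has measure $q_i/N$. W.h.p. all the $S_i$ are empty too. By (4), $t_i\ge t_0-\Delta$.

The set $(1-\theta_i)S_i+\theta_iG_0$ has measure at least $(q_i/N)N^{\theta_i/2}=1/(q_iN)$. On it, $r\le t_i+2\theta_i\Delta$ and $(i-1)h\le y_1\le(i+1)h$. Translate it by $-h$ in the first coordinate. This increases its measure and lowers $y_1^2$ by at least $ih^2$. By Lemma 1(a), it lowers $r$ by at least $\omega ih^2/(9L)=3\theta_i\Delta$.

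The translated set contains a sample point $y$, except with probability $e^{-1/q_i}\le q_i$. For every top point $x\in C_i$ we then have

$$r(y)\le t_i-\theta_i\Delta\le r(x)-3\eta,\qquad|x_1-y_1|\le3h.$$

So $y$ is a top point, and by Lemma 5 it is a parent of $x$. ∎

*Proof of Theorem 1.* By Lemmas 4 and 6, w.h.p. every seed is a top point with $|x_1|<\sqrt\Delta/5$. Lemma 5 and (1) finish the proof. ∎

The threshold is attained by one dominant direction together with weak high-dimensional noise.

**Theorem 2.** *If $m\sqrt{\log N}/N\to0$, there are covariances for which $k^*\to\infty$ in probability.*

*Proof.* For $m<L^3$, take $\Sigma=I_N$ and apply Theorem 3 below along subsequences. So let $m\ge L^3$.

We drop the normalization and take $\Sigma=\mathrm{diag}(1,\lambda,\dots,\lambda)$, with $\lambda=\rho^2/\sqrt{2(D-1)}$. Fix $N$ and let $D\to\infty$. By the central limit theorem, the squared distances minus $2(D-1)\lambda$ converge jointly in law to

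$$d_{ij}=(\xi_i-\xi_j)^2+\rho^2(Z_i+Z_j+\sqrt2Z_{ij}),$$

where all the variables are independent standard normals. The limit has no ties. It therefore suffices to prove the claim for $(d_{ij})$, and then to choose $D$ large for each $N$.

Let $P(\xi,t)=\Pr[(\xi-\xi')^2+\sqrt3\rho^2Z\le t]$, for independent standard normal $\xi',Z$. Comparing the Gaussian measures of an interval and its shift gives

$$e^{-\xi^2/2}P(0,t)\le P(\xi,t)\le P(0,t).$$

Define $h(v)$ by $P(0,h(v))=\rho e^v$. By Prékopa, $h$ is convex. As $\rho\to0$,

$$P(0,\rho^2u)/\rho\to\sqrt{2/\pi}\ \mathbb E(u-\sqrt3Z)_+^{1/2}.$$

Hence $h(-1)$ and $h(2)$ are $O(\rho^2)$, and $h$ is $O(\rho^2)$-Lipschitz on $[-1,1]$.

Chernoff's bound with relative error of order $L^{-1/2}$ fails with probability $e^{-\Omega(m/L)}$. So w.h.p. every $i$ with $|\xi_i|\le2L^{-1/4}$ becomes core at the value

$$h(0)+\rho^2\big(Z_i+O(L^{-1/2})\big).$$

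Let $M=\min\{L,(\rho\sqrt L)^{-1/3}\}\to\infty$. Define $z$ by $NL^{-1/4}\Phi(z)=M$, and run DBSCAN at the value $h(0)+\rho^2z$. Since $|z|\le\sqrt{2L}$, we have $\Phi(z+O(L^{-1/2}))=\Theta(\Phi(z))$. Thus w.h.p. there are $\Omega(M)$ core points with $|\xi_i|\le L^{-1/4}$.

W.h.p. all $|Z_i|$ and $|Z_{ij}|$ are at most $3\sqrt L$. Adjacency then forces $|\xi_i-\xi_j|=O(\rho L^{1/4})=o(L^{-1/4})$. Consider the points with $|\xi_i|\le2L^{-1/4}$ and $Z_i\le z+O(L^{-1/2})$. The expected number of pairs of them that are this close is $O(M^2\rho\sqrt L)\to0$. So each of the $\Omega(M)$ core points is a separate cluster. ∎

### 4.2 High Dimension

Call $\Sigma$ *flat* if $\|\Sigma\|_F^2/(\|\Sigma\|^2\log N)\to\infty$, where $\|\cdot\|$ is the operator norm. The identity is flat when $D\gg\log N$. We index radii by a *level* $t$, with higher levels corresponding to smaller radii:

$$\varepsilon_t^2=2\operatorname{tr}\Sigma-2t\,\|\Sigma\|_F\sqrt{\log N}.$$

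Define

$$\psi(u,b)=1-b^2-\tfrac12(u-b)_+^2,\qquad\kappa_m(t)=\max_{a,b\le t-\sqrt3}\big\{1-a^2+(m-1)\psi(t-a,b)\big\}.$$

**Theorem 3.** *Let $\Sigma$ be flat.*

1. *If $m\ge2$ is constant, then*
$$\sup_t\left|\frac{\log(1+k(\varepsilon_t))}{\log N}-\kappa_m(t)_+\right|\to0$$
*in probability. The function $\kappa_m$ is concave, so the limit is unimodal. W.h.p. $k^*=N^{2m/(3m-1)+o(1)}$.*

2. *If $m=N^{\mu+o(1)}$ with $0<\mu<2/3$, then w.h.p.*
$$k^*=N^{(\sqrt{2-2\mu}-\sqrt\mu)^2/3+o(1)}.$$
*The lower bound also holds for $\mu=0$ when $m\to\infty$.*

3. *If $m=N^{\mu+o(1)}\le N/2$ with $\mu>2/3$, then w.h.p. $k^*=1$.*

With our normalization, flatness means $\lambda_1\sqrt L\to0$. Define the *label* $a(x)=(\operatorname{tr}\Sigma-|x|^2)/(2\sqrt L)$, and put $w(x,y)=\langle x,y\rangle/\sqrt L$. Write $a_i$ and $w_{ij}$ for their values on the sample. Points $i$ and $j$ are adjacent at level $t$ exactly when $a_i+a_j+w_{ij}\ge t$.

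**Lemma 7.** *For any fixed number of sample points, the vector $(a_i,w_{ij})$ satisfies a large deviation principle with speed $L$ and rate $\sum a_i^2+\frac12\sum_{i<j}w_{ij}^2$. There is a set of* typical *points, of measure $1-N^{-\omega(1)}$, such that $(a(Y),w(x,Y))$ satisfies one with rate $a^2+w^2/2$, uniformly over typical $x$.*

*Proof.* Call $x$ typical if $|s(x)^2-1|\le(\lambda_1\sqrt L)^{1/2}$. Laurent–Massart with $u=\sqrt L/(16\lambda_1)$ bounds the measure of the other points.

In both cases, let $Q$ be $L$ times a fixed linear combination of the coordinates. It is a centered quadratic polynomial in standard normals, and its quadratic part has operator norm $O(\lambda_1\sqrt L)=o(1)$. Diagonalizing gives $\log\mathbb Ee^Q=(1+o(1))\operatorname{Var}(Q)/2$. The coordinates are uncorrelated, with variance $1/(2L)$ for labels and $(1+o(1))/L$ for the others. The Gärtner–Ellis theorem [6, Thm. 2.3.6] applies, and yields the Legendre transform of the limiting quadratic as the rate. ∎

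We record three consequences. Note that $\max_b\psi(u,b)=1-u_+^2/3$, attained at $b=u_+/3$.

**(A)** W.h.p. $\max_i|a_i|\le1+o(1)$. If $b\geq0$ and $\psi(u,b)>0$, then by Chernoff's bound w.h.p. every $i$ has at least $N^{\psi(u,b)-o(1)}$ indices $j$ with $a_j\ge b$ and $a_j+w_{ij}\ge u$.

**(B)** For typical $x$, the expected number of sample points $y$ with $a(y)+w(x,y)\ge u$ is $N^{1-u_+^2/3+o(1)}$. For $u<0$ it is $(1-o(1))N$.

**(C)** Let $m\to\infty$ with $m=N^{\mu+o(1)}\le N/2$, and put $u_\mu=\sqrt{3-3\mu}$. W.h.p. every $i$ becomes core at level $a_i+u_\mu+o(1)$.

To obtain (C), apply (B) at $u_\mu\pm\delta$. At $u_\mu-\delta$, use Chernoff's bound. At $u_\mu+\delta$, the mean is at most $N^{\mu-c}$ for some $c>0$, so the chance of $m-1$ neighbors is at most $(eN^{\mu-c}/(m-1))^{m-1}=N^{-\omega(1)}$.

**Lemma 8.** *Let $b>0$ and $d=\psi(t-b,b)>0$. W.h.p. the points with label at least $b$ induce at most $N^{o(1)}$ connected components at level $t$.*

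*Proof.* We use the trace method. On these points, keep only the edges with $w_{ij}\ge w_0=(t-2b)_+$, and let $A$ be the adjacency matrix. By Lemma 7, w.h.p. the minimum degree is at least $N^{d-o(1)}$. So every component contributes an eigenvalue at least this large.

Fix an integer $q\ge1/d$. Consider closed walks of length $2q$ with $v$ distinct vertices and $e$ distinct edges. Their expected number is at most $N^{v(1-b^2)-ew_0^2/2+o(1)}$. If $e\ge v$, the exponent is at most $vd\le2qd$. Otherwise the walk traces a tree, so $e=v-1\le q$, and the exponent is at most $1+qd\le2qd$. Thus w.h.p. $\operatorname{tr}A^{2q}\le N^{2qd+o(1)}$, which bounds the number of components. ∎

*Proof of Theorem 3, part 1.* By Lemma 7, w.h.p. $|a_i+a_j+w_{ij}|<3$ for all pairs. For $|t|\ge3$ we therefore have $k\le1$, and also $\kappa_m(t)<0$. By compactness and continuity, it suffices to fix $t$ and bound the exponent within $O(\delta)$ on $[t-\delta,t+\delta]$, for all small $\delta$. Put $a_0=t-\sqrt3$.

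*Upper bound.* Call a point a *hub* if its label is at least $a_0+2\delta$. By (A), hubs are core throughout the interval. A cluster without a hub has a core point with $m-1$ neighbors, none of them a hub. By Lemma 7, the expected number of such stars at level $t-\delta$ is at most $N^{\kappa_m(t)+O(\delta)}$.

For the other clusters, note that $\psi(u,1/\sqrt3)$ vanishes at $u=\sqrt3$ and is positive for $u<\sqrt3$.

- If $a_0\ge1/\sqrt3$, there are at most $N^{(1-a_0^2)_++o(1)}$ hubs. The choice $(a,b)=(a_0,1/\sqrt3)$ shows that $\kappa_m(t)\ge1-a_0^2$.
- If $a_0<1/\sqrt3$, take $\delta$ so small that all points with label at least $1/\sqrt3$ are hubs. By (A), every hub is adjacent to one of them at level $t+\delta$. By Lemma 8, at most $N^{o(1)}$ clusters contain hubs.

*Lower bound.* Suppose that $\kappa_m(t)>0$, with maximizer $(a,b)$. Since $t-a\ge\sqrt3$, we have $\psi(t-a,b)\le0$, and hence $|a|<1$. Optimality gives $b=\min(a_0,(t-a)/3)$. If $b\le-1$, then $a\le a_0=b\le-1$. If $b\ge1$, then $t-a\ge3$ and $\psi(t-a,b)\le-2$. Both are impossible, so $|b|<1$.

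Split the indices into $m$ nearly equal blocks. Let $Z$ count the stars with one vertex in each block and center in the first, such that:

- the center has label in $[a-3\delta,a-2\delta]$;
- the leaves have labels in $[b-3\delta,b-2\delta]$;
- $w_{ij}\ge(t-a-b)_++7\delta$ on each edge of the star.

Their edges are present at level $t+\delta$, and $\mathbb EZ=N^{\kappa_m(t)+O(\delta)}$.

Disjoint stars are independent. The rate in Lemma 7 is additive, so pairs of stars with a given overlap contribute $(\mathbb EZ)^2N^{-\phi+o(1)}$ to $\mathbb EZ^2$, where $N^{\phi+o(1)}$ is the expected number of copies of the overlap. If the overlap contains the center, then $\phi\ge\kappa_m(t)-O(\delta)$, because each leaf contributes $\psi\le0$. Otherwise $\phi\ge1-b^2-O(\delta)$. So w.h.p. $Z\sim\mathbb EZ$.

Every vertex of such a star has label at most $a_0-2\delta$. By (B), given a star of typical points, the probability that it has an outside neighbor at level $t-\delta$ is $o(1)$. So w.h.p. all but $o(Z)$ of the stars are isolated. Each isolated star yields its own cluster throughout the interval.

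*The peak.* The function $\kappa_m$ is concave, because it is a partial maximum of a jointly concave function over a convex set. For given $(a,b)$, the best level is $t=\max(a,b)+\sqrt3$. The objective is then

$$1-a^2+(m-1)\Big(1-b^2-\tfrac12\big(\sqrt3-\min(a,b)\big)_+^2\Big).$$

Replacing both $a$ and $b$ by $u=\min(a,b)_+$ does not decrease it. It is negative for $u>\sqrt3$, and otherwise equals $1-u^2-\frac32(m-1)(u-1/\sqrt3)^2$. The maximum of this expression is $2m/(3m-1)$.

*Part 2.* The larger root of $\psi(u_\mu,\cdot)$ is $b_*=(\sqrt{1-\mu}+\sqrt{2\mu})/\sqrt3<1$. The claimed exponent equals $1-b_*^2$.

For the lower bound, fix $a\in(b_*,1)$ and use the level $a+u_\mu$. By (C), the $N^{1-(a+\delta)^2+o(1)}$ points with labels in $[a+\delta,a+2\delta]$ are core, and all core points have labels at least $a-\delta$. For small $\delta$ we have $\max_{b\ge a-\delta}\psi(u_\mu-2\delta,b)<0$. By Lemma 7, all but an $o(1)$ fraction of these points have no core neighbor. Let $\delta\to0$ and $a\downarrow b_*$.

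For the upper bound, let $\mu>0$, so that $b_*$ is a simple root. Choose $b$ slightly below $b_*$ and a small $\delta$ with $\psi(u_\mu+\delta,b)>0$. Put $t_1=b+u_\mu-\delta$.

At levels above $t_1$, all core points have labels at least $b-2\delta$, so $k\le N^{1-(b-2\delta)^2+o(1)}$. At levels $t\le t_1$, all points with label at least $b$ are core. By (A) and (C), every core point is adjacent to one of them. Lemma 8 at level $t_1$ then gives $k\le N^{o(1)}$ at all these levels simultaneously.

*Part 3.* Now $u_\mu<1$. Fix a small $\delta$. The following hold w.h.p.

(i) Every point with label at most $1-2\delta$ has a parent. Indeed, $\psi(u_\mu+\delta,1-\delta)>0$, so (A) and (C) apply.

(ii) Any two points with labels above $1-2\delta$ have $|w_{ij}|\le5\sqrt\delta$, by Lemma 7. They are therefore adjacent at level $2-4\delta-5\sqrt\delta$. This exceeds $1+u_\mu+o(1)$, the highest level at which any point is core.

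By (1), $k^*=1$. ∎

## 5 Method

We now apply these results to the rule of [18], which outputs the clustering at a maximizer of $k(\varepsilon)$. Consider $N$ samples from a mixture $\sum_{c=1}^K\pi_c\,\mathcal N(v_c,\Sigma_c)$, with $K\ge2$ and the weights $\pi_c>0$ fixed. Assume that $m\le\frac13N\min_c\pi_c$. Then w.h.p. every component has $\Theta(N)$ points and at least $2m$ points.

Say that the rule *succeeds* if all of the following hold:

- $k$ is exactly unimodal, that is, non-decreasing and then non-increasing;
- $k^*=K$;
- at every maximizer, each cluster consists of the core points of one component.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that $m\sqrt{\log N}/N\to\infty$ and*

$$\min_{c\ne c'}|v_c-v_{c'}|^2\ge4\max_{c,c'}|\operatorname{tr}\Sigma_c-\operatorname{tr}\Sigma_{c'}|+C\max_c\big(\|\Sigma_c\|_F\sqrt{\log N}+\|\Sigma_c\|\log N\big).$$

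*Then w.h.p. the rule succeeds. The maximizers form an interval, and near its right end DBSCAN labels every point correctly.*

*Proof.* Let $B$ denote the last maximum in the hypothesis. By Laurent–Massart and a Gaussian tail bound, w.h.p. squared distances within components are at most $2\max_c\operatorname{tr}\Sigma_c+O(B)$. Likewise, squared distances between components $c$ and $c'$ are at least $\frac12|v_c-v_{c'}|^2+2\min_{c''}\operatorname{tr}\Sigma_{c''}-O(B)$. For large $C$, the least distance $\varepsilon_2$ between points of different components therefore exceeds all distances within components.

Below $\varepsilon_2$, DBSCAN acts on each component separately. By Theorem 1, each component contributes no cluster up to some radius and one cluster afterwards. So $k$ is non-decreasing there. Just below $\varepsilon_2$, every component is a clique of core points, and $k=K$. From $\varepsilon_2$ on, all points are core, so $k$ is non-increasing and at most $K-1$. ∎

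The theorem covers the regime $MinPts=\rho N$ considered in [18], for every fixed $\rho\le\frac13\min_c\pi_c$. For flat spectra we can say exactly how much separation is needed.

**Theorem 5.** *Let all components share a flat covariance $\Sigma$, and let $m=N^{\mu+o(1)}$ with $\mu>2/3$. Write $|v_c-v_{c'}|^2=2\Gamma_{cc'}\|\Sigma\|_F\sqrt{\log N}$.*

1. *If $\liminf\min_{c\ne c'}\Gamma_{cc'}>1-\sqrt{3-3\mu}$, then w.h.p. the rule succeeds.*
2. *If $\limsup\max_{c\ne c'}\Gamma_{cc'}<1-\sqrt{3-3\mu}$, then w.h.p. $k^*=1$.*

*Proof.* Compute $a_i$ and $w_{ij}$ after subtracting from each point the mean of its component. The projections of the centered points on $v_c-v_{c'}$ are w.h.p. $O(|v_c-v_{c'}|\sqrt{\lambda_1L})=o(\sqrt{\Gamma_{cc'}L})$. So points from components $c\neq c'$ become adjacent at level

$$a_i+a_j+w_{ij}-\Gamma_{cc'}+o(\sqrt{\Gamma_{cc'}}).$$

Statement (C) still holds. The level at which a point becomes core is bounded below using its own component, and bounded above, up to $o(1)$, using the whole centered sample. Thus (i) and (ii) hold within each component, with the parent in (i) taken from the same component. At every level, the core points of a component therefore lie in a single cluster.

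In case 1, put $t_1=1+u_\mu-3\delta$. At this level every component has core points, and all core points have labels above $1-4\delta$. Two such points from different components become adjacent at a level at most $2+O(\sqrt\delta)-(1-o(1))\Gamma_{cc'}$. For small $\delta$ this is less than $t_1$. So as the level decreases to $t_1$, $k$ counts the components that have a core point, and it rises to $K$. After that, clusters can only merge.

In case 2, all seeds have labels above $1-2\delta$. Any two of them are adjacent at level $2-O(\sqrt\delta)-\max\Gamma_{cc'}$. For small $\delta$ this exceeds $1+u_\mu+o(1)$, so (1) gives $k^*=1$. ∎

The required separation constant tends to 0 as $\mu\downarrow2/3$. For $\mu<2/3$, Theorem 3 shows that the rule fails even when the components are arbitrarily far apart. In this model, the best choice of $MinPts$ is thus just above $N^{2/3}$.

## 6 Conclusion

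For Gaussian data, unimodality of the cluster count and correctness of its mode are different properties. With constant $MinPts$ and a flat spectrum, the count is unimodal on a logarithmic scale, yet its peak consists of polynomially many spurious clusters. The mode becomes correct at $MinPts=N^{2/3+o(1)}$ for flat spectra, and at order $N/\sqrt{\log N}$ in the worst case over all covariances.

These results are asymptotic, and the proof of Theorem 1 gives no useful constants at practical sample sizes. They concern large Gaussian components, so they do not contradict the experiments of [18] on learned embeddings. They also concern the exact maximizer of $k$, not a particular search procedure.

Directions for further work include: **1.** finding the threshold for each individual spectrum, including $D\asymp\log N$; **2.** treating non-Gaussian components and embeddings normalized to a sphere; and **3.** allowing many small components.
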